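# Reaching the Nash Bargaining Solution of Multichannel ALOHA from Idle/Busy Sensing: Arbitrary Utilities and Finite-Time Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how $N$ users who share $K<N$ collision channels can maximize their sum log rate, that is, reach the Nash bargaining solution over single-channel strategies. Cohen and Leshem achieved this as $N\to\infty$ with $K$ fixed, assuming independent users, identically distributed channels and perfect load monitoring. We remove these conditions. The utilities are arbitrary. The users start together, know an upper bound on $N$, and observe, without error, only which channels were idle in each slot.

A price-based algorithm that runs for $T$ slots, with $T$ at least polylogarithmic, loses at most $3K+\tilde O(N/T)$ of the optimal sum log rate in expectation. A second algorithm signals through the idle/busy pattern. With probability at least $1-\varepsilon$, it loses at most $\varepsilon$ and uses $\tilde O(\min\{N,\,N/K+K^5\})$ slots. Here $\tilde O$ hides logarithms of the bound on $N$, of $T$ and of $1/\varepsilon$.

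Conversely, for $K\ge2$ and $1\le T\le10^{-6}N/K$, every algorithm loses $\Omega(N/T)$ on some utility matrix. The first algorithm is therefore optimal up to logarithmic factors wherever both bounds apply. So is the second when $K\ge2$, $\varepsilon<1/10$ and $N\ge\max\{K^6,10^6K\}$.

***Index Terms:*** Multichannel ALOHA, Nash bargaining solution, proportional fairness, distributed learning, slot complexity.

## I. Introduction

A user of a multichannel ALOHA network chooses a channel and a probability of transmitting on it. The quality of each channel is private information, whereas congestion depends on everyone. A standard target is the profile that maximizes the sum of the logarithms of the rates. This profile is proportionally fair, and it is the Nash Bargaining Solution (NBS) when the disagreement rates are zero.

Cohen and Leshem [1, Theorems 6 and 7] showed that load monitoring leads to this target with probability one as $N\to\infty$ with $K$ fixed. They assume that the rows of the utility matrix are independent, that its columns are identically distributed, and that loads are measured exactly. Under these assumptions, users can keep their favorite channels, and the law of large numbers balances the loads. The argument controls the channel populations to first order, so it gives a loss of $o(N)$ in the sum log rate. It gives no bound on the sensing time.

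Arbitrary utilities have been treated by allowing messages. A Gibbs sampler is used in [2]. The closest result after [1] is that of Cohen, Nedić and Srikant [3], whose noisy best response approaches the proportionally fair optimum for every $N$ and every interference graph. Both methods exchange information between neighbors, and their optimality guarantees are asymptotic in time. We keep the fully connected network of [1], use no control channel, and count slots. Learning through sensing or forced collisions has been studied for the sum of rewards in [4]–[6]. Our second algorithm borrows the idea of signaling through the medium from that literature.

The fractional version of our problem is a linear Fisher market, written as Shmyrev's convex program [7]. Proportional response [8] and tâtonnement [9] solve such markets when demand is observed exactly. Here a channel reveals only one random bit per slot.

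Several other tools come from earlier work. Steering attempt probabilities by channel feedback goes back to Hajek and van Loon [10]. Our coarse price update and its level-set analysis adapt the proportional allocation method of Agrawal, Mirrokni and Zadimoghaddam [11]. Our averaging step is a form of smooth fictitious play [12], and our load estimator is a fixed-sample relative of the harmonic estimator of [13], [14]. Learning prices from a random sample of users is an idea of Devanur and Hayes [15]. Lower bounds for estimating the size of a single population from slot feedback appear in [16].

First, we give a price-based algorithm whose expected loss after $T$ slots is at most $3K+O(N\lambda^3/T)$ for every utility matrix (Theorem 1). Here $\lambda$ is the logarithm of a known bound on $N$ and $T$, and $T$ must be at least of order $\lambda^4$. When $K=o(N)$ and the bound is polynomial in $N$, a loss of $o(N)$ is thus reached in polylogarithmically many slots. The main new device is a temporary surcharge that keeps every load measurable without biasing the learned prices.

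Next, we remove the additive term $3K$. For every finite network, the total loss is at most $\varepsilon$ with probability at least $1-\varepsilon$, after $\tilde O(\min\{N,N/K+K^5\})$ slots (Theorem 2).

Finally, we prove that a loss of order $N/T$ is unavoidable when $K\ge2$ and $T\le10^{-6}N/K$ (Theorem 3).

Section II describes the model, and Section III derives two benchmarks. The algorithms are analyzed in Sections IV and V, and the lower bound is proved in Section VI.

## II. Network Model

There are $N$ backlogged users and $K$ channels, with $N>K\ge1$. User $n$ knows its own collision-free utilities $u_n(k)\ge0$, at least one of which is positive. Nothing else is assumed about them. We write $a_n(k)=\log u_n(k)$ and set $0\cdot(-\infty)=0$.

A *profile* gives each user a channel $k_n$ and an attempt probability $P_n$. The rates and the sum log rate are
$$R_n=u_n(k_n)P_n\prod_{i\ne n:\,k_i=k_n}(1-P_i),\qquad S=\sum_n\log R_n .$$
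As in [1], the disagreement rates are zero, so an NBS is a profile that maximizes $S$. We denote the maximum by $S^*$ and call $S^*-S$ the *loss*. The geometric mean of the rates is $e^{-(S^*-S)/N}$ times its optimal value.

The users start together and know $K$ and a number $\bar N\ge N$. Put $\lambda=\lceil\log\bar N\rceil$. In each slot, every user either stays silent or transmits on one channel. It then learns, without error, which of the $K$ channels were idle. After the last slot, each user fixes $(k_n,P_n)$. Local computation is not charged.

Logarithms are natural. The letter $C$ denotes an absolute constant that may change from line to line.

*Remark 1.* The bound $\bar N$ can itself be learned. In slot $j=0,1,\dots$, let each user transmit on channel 1 with probability $1-\exp(-2^{-j})$, and let $J$ be the first idle slot. Slot $j$ is idle with probability at most $2^j/N$ and busy with probability at most $N/2^j$. Hence $N\le 2^J/\varepsilon\le2N/\varepsilon^2$ with probability at least $1-3\varepsilon$.

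*Remark 2.* Arbitrary utilities are outside the reach of the parallel algorithm of [1]. If $K=2$ and $u_n(2)=0$ for all $n$, it places everyone on channel 1 with $P_n\sim2/N$. Its loss is then $(1-\log2+o(1))N$.

## III. Benchmarks for the Bargaining Problem

### A. The Assignment Problem

Let $f(0)=f(1)=0$ and $f(m)=m\log\big[\frac1m(1-\frac1m)^{m-1}\big]$ for $m\ge2$. For an assignment $\sigma$ that places $N_k$ users on channel $k$, put
$$W(\sigma)=\sum_n a_n(\sigma_n)+\sum_k f(N_k).$$
By [1, Theorem 2], the sum log rate on a channel with $m$ users is maximized when each transmits with probability $1/m$. Therefore $S^*=\max_\sigma W(\sigma)$.

**Lemma 1.** *For integers $m\ge0$, we have $f(m)\le1-m-m\log m$. The increments $f(m+1)-f(m)$ are nonincreasing and lie in $[-\log(m+1)-3,\,0]$.*

*Proof.* Expanding the logarithm gives $f(m)=-m\log m-m+r(m)$, where $r(0)=0$ and
$$r(m)=\sum_{j\ge0}\frac{m^{-j}}{(j+1)(j+2)}\in\Big(\frac12,\ \frac12+\frac1{2m}\Big]\qquad(m\ge1).$$
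This gives the bound on $f$ and the lower bound on its increments.

At $m\ge2$, the second difference of $-m\log m$ is at most $-1/m$. Since $r$ is decreasing on $m\ge1$, its second difference is at most $r(m-1)-r(m)\le\frac1{2(m-1)}\le\frac1m$. At $m=1$, the second difference of $f$ is $f(2)<0$. The increments are thus nonincreasing, and the first one is zero. ∎

### B. The Fractional Problem

A fractional assignment $x$ gives each user a probability distribution $x_n$ on the channels with $u_n(k)>0$. Define the *load*
$$\mu_k(x)=1+\sum_n x_n(k).$$
The added unit keeps loads away from zero. Note that $\sum_k\mu_k(x)=N+K$.

Let $x^*$ maximize $\sum_n\langle x_n,a_n\rangle-\sum_k\mu_k(x)\log\mu_k(x)$. Put $\mu^*=\mu(x^*)$ and $y_k^*=\log\mu_k^*$. By first-order optimality, $x_n^*$ is supported on the maximizers of $a_n(k)-y_k^*$. Define
$$M=\sum_n\max_k\big(a_n(k)-y_k^*\big),\qquad D(x)=M-\sum_n\langle x_n,a_n-y^*\rangle\ge0 .$$

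**Lemma 2.** $S^*\le M-N+2K$.

*Proof.* By Lemma 1 and $\log z\le z-1$, every assignment satisfies
$$W(\sigma)\le M+\sum_k\Big(N_k\log\frac{\mu_k^*}{N_k}-N_k+1\Big)\le M+\sum_k(\mu_k^*-2N_k+1)=M-N+2K.\qquad∎$$

## IV. Price-Based Learning

### A. Rationale

The users compute common log-prices from what they sense and respond to them almost greedily. Averaging nearly unbiased load estimates over time should give a squared error of order $1/T$. However, sharp responses can flood a channel, and a channel that is always busy reveals little about its load. Clipping the estimates in that situation would bias the average.

We therefore add a temporary surcharge to heavily loaded channels. It caps all loads, and it is positive only where the load is at least $\mu_k^*$. For this reason it enters the analysis with a favorable sign.

### B. Probing the Channels

Fix an integer $\beta$ with $8\lambda^2\le\beta\le\bar N$. Put
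$$s=\frac1{8\beta},\qquad\gamma=\frac{s}{9000},\qquad h=C_0\lambda,$$
where $C_0$ is a sufficiently large absolute integer. The response of user $n$ to log-prices $v\in\mathbb R^K$ is
$$x_n^v(k)=\frac{\exp\big(\beta(a_n(k)-v_k)\big)}{\sum_j\exp\big(\beta(a_n(j)-v_j)\big)} .$$
We write $\mu=\mu(x^v)$ for the current load. The response has two properties.

**(P1)** Suppose that every coordinate of $v$ changes by at most $s$. Then each $\mu_k$ changes by a factor in $[e^{-1/4},e^{1/4}]$. If $v_k$ rises by exactly $s$, then $\mu_k$ does not increase. If $v_k$ falls by exactly $s$, then $\mu_k$ does not decrease.

**(P2)** $\langle x_n^v,a_n-v\rangle\ge\max_k(a_n(k)-v_k)-\lambda/\beta$.

Property (P1) holds for each $x_n^v(k)$ by the formula. Property (P2) holds because $x_n^v$ maximizes $\langle x_n,a_n-v\rangle$ plus $1/\beta$ times the entropy of $x_n$, and this entropy is at most $\log K\le\lambda$.

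A *probe* with log-prices $v$ and scales $c_k\ge1$ lasts $h$ slots. Independently in each slot, user $n$ transmits on channel $k$ with probability $1-\exp(-x_n^v(k)/c_k)$. These probabilities sum to at most one, so one channel per slot suffices. Let $I_k$ be the number of idle slots on channel $k$, and let $H_j=\sum_{i=1}^j1/i$. The load estimate is
$$\hat\mu_k=\min\{3c_k,\ 1+c_k(H_h-H_{I_k})\}\in[1,3c_k].$$

**Lemma 3.** *If $\mu_k\le2c_k$, then*
$$\Pr\big(|\hat\mu_k-\mu_k|>c_k/4\big)\le\bar N^{-6}\qquad\text{and}\qquad|\mathbf E\hat\mu_k-\mu_k|\le c_k/\bar N .$$

*Proof.* Put $\rho=(\mu_k-1)/c_k\le2$ and $q=1-e^{-\rho}$. Then $I_k$ is binomial with parameters $h$ and $e^{-\rho}$. We have $H_j=\int_0^1\frac{1-t^j}{1-t}dt$ and $\mathbf E\,t^{I_k}=(q+(1-q)t)^h$. A change of variable gives
$$\mathbf E(H_h-H_{I_k})=\int_0^q\frac{1-t^h}{1-t}\,dt=\sum_{j=1}^h\frac{q^j}{j}.$$
This differs from $\rho=-\log(1-q)$ by at most $e^2(1-e^{-2})^h$.

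By Hoeffding's inequality, $|I_k/(he^{-\rho})-1|\le1/10$ except with probability $2e^{-h/C}$. On that event,
$$|H_h-H_{I_k}-\rho|\le\log(10/9)+1/I_k\le1/4,$$
and the truncation at $3c_k$ is inactive. The truncation therefore changes the mean by at most $2c_kH_he^{-h/C}$. Both claims follow when $C_0$ is large. ∎

Call a probe *accurate* if $|\hat\mu_k-\mu_k|\le c_k/4$ for every $k$.

### C. The Algorithm

The algorithm is given in Table I. The vectors $v,c,\pi,p$ depend only on the sensed pattern, so all users hold the same values. The draws of $k_n$ use private randomness, independent of that used for probing. The surcharge is $v_k-\log p_k$.

> **Table I. Price-based learning at user $n$.** Updates apply to all $k$.
>
> *Coarse stage.* Set $v_k=\lambda$. Repeat $8\beta\lambda+1$ times:
>
> 1. Probe with $v$ and $c_k=e^{v_k}$.
> 2. If $\hat\mu_k\ge c_k$, set $v_k\leftarrow v_k+s$. Otherwise set $v_k\leftarrow v_k-s$.
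>
> *Fine stage.* Fix $c_k=50e^{v_k}$ for the rest of the run. Set $\pi_k=p_k=e^{v_k}$ and draw $k_n$ from $x_n^v$. Repeat $\lambda/\gamma$ times:
>
> 3. With probability $\gamma$, redraw $k_n$ from $x_n^v$.
> 4. Probe with $v$ and $c$.
> 5. Set $\pi_k\leftarrow(1-\gamma)\pi_k+\gamma\hat\mu_k$, and then $p_k\leftarrow\max\{\pi_k,c_k/3000\}$.
> 6. If $\hat\mu_k\ge c_k$, set $v_k\leftarrow v_k+s$. Otherwise set $v_k\leftarrow\max\{v_k-s,\log p_k\}$.
>
> *Output.* Use channel $k_n$ with $P_n=1-\exp(-1/p_{k_n})$.

Some facts hold on every run. In the coarse stage, $v_k$ is a multiple of $s$, and it rises whenever it equals zero because $\hat\mu_k\ge1$. Hence $c_k\ge1$, and every $v_k$ rises at least once in that stage.

In the fine stage, $1\le\pi_k\le3c_k$. Thus $\pi_k$ changes by at most $3\gamma c_k$ per round, and $\log p_k$ changes by at most $9000\gamma=s$. By induction, $v_k\ge\log p_k\ge0$ and $v_k$ changes by at most $s$ per round. In particular, $0\le v_k\le C\lambda$ throughout.

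**Lemma 4.** *As long as all probes have been accurate, the coarse stage maintains $\mu_k\le2e^{v_k}$. If all its probes are accurate, it ends with $|v_k-y_k^*|\le3$ for all $k$.*

*Proof.* Put $\rho_k=\mu_ke^{-v_k}$, which is initially at most 2. By (P1), a rise of $v_k$ decreases $\rho_k$ and a fall increases it, in each case by a factor of at most $e^{3/8}$. A rise occurs only if $\rho_k\ge3/4$, so it leaves $\rho_k\ge1/2$. A fall occurs only if $\rho_k<5/4$, so it leaves $\rho_k\le2$. This proves the first claim. Since each $v_k$ rises at least once, the stage ends with
$$e^{v_k}/2\le\mu_k\le2e^{v_k}.\tag{1}$$

Put $d=v-y^*$ and $\kappa=4\lambda/\beta$. Call channel $k$ *near-best* for user $n$ if $a_n(k)-v_k$ is within $\kappa$ of its maximum. The total mass of $x^v$ on all other user-channel pairs is at most $NKe^{-4\lambda}\le1/4$.

If $k$ is near-best for $n$ and $x_n^*(j)>0$, adding the two optimality inequalities gives
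$$d_k\le d_j+\kappa.\tag{2}$$

For $\tau\ge2$, let $A_\tau=\{k:d_k\ge\tau\}$ and $A'_\tau=\{k:d_k\le-\tau\}$. Write $\mu(A)=\sum_{k\in A}\mu_k$. By (2), a user with a near-best channel in $A_{\tau+\kappa}$ has all of its $x^*$-mass in $A_\tau$. If $A_\tau$ is nonempty, this and (1) give
$$\tfrac12e^2\mu^*(A_{\tau+\kappa})\le\mu(A_{\tau+\kappa})\le\mu^*(A_\tau)+\tfrac14\le\tfrac54\mu^*(A_\tau).$$
Similarly, a user with some $x^*$-mass in $A'_{\tau+\kappa}$ has all of its near-best channels in $A'_\tau$. If $A'_\tau$ is nonempty, then
$$\mu^*(A'_{\tau+\kappa})\le\mu(A'_\tau)+\tfrac14\le\tfrac54\mu(A'_\tau)\le\tfrac52e^{-2}\mu^*(A'_\tau).$$

In both families, increasing $\tau$ by $\kappa$ divides the $\mu^*$-mass by at least $e$. The total mass is $N+K<e^{\lambda+1}$, and a nonempty set has mass at least one. Both sets are therefore empty at $\tau=2+(\lambda+1)\kappa\le3$. ∎

After an accurate coarse stage, the fixed scales thus satisfy
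$$c_k/1500\le\mu_k^*\le c_k/2,\qquad\sum_kc_k\le3000N.\tag{3}$$

**Lemma 5.** *If all earlier probes were accurate, then at the start of each fine round:*

*(i) $\mu_k\le2c_k$ for all $k$;*

*(ii) $\mu_k\ge c_k/2\ge\mu_k^*$ whenever $v_k>\log p_k$.*

*Proof.* Initially (i) follows from (1), and (ii) is vacuous. Primes denote values after a round.

If $\hat\mu_k\ge c_k$, then $\mu_k\ge3c_k/4$ and $v_k$ rises by $s$. By (P1), $c_k/2\le\mu_k'\le\mu_k$, which gives both claims.

Otherwise $\mu_k<5c_k/4$, so $\mu_k'\le2c_k$. Suppose that $v_k'>\log p_k'$. Then $v_k'=v_k-s$, and so $v_k>\log p_k'+s\ge\log p_k$. The induction hypothesis and (P1) give $\mu_k'\ge\mu_k\ge c_k/2$. ∎

### D. Performance for Arbitrary Utilities

**Theorem 1.** *There is an absolute constant $C$ with the following property. If $C\lambda^4\le T\le\bar N$, then for a choice of $\beta$ depending only on $T$ and $\bar N$, the algorithm in Table I uses at most $T$ slots and satisfies*
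$$\mathbf E[S^*-S]\le3K+C\lambda^3\frac NT$$
*for all $K<N\le\bar N$ and every utility matrix.*

For a horizon $T>\bar N$, apply the theorem with $\bar N$ replaced by $T$.

*Proof.* The algorithm uses at most $C_1\beta\lambda^2$ slots, for an absolute constant $C_1\ge1$. Take $\beta=\lfloor T/(C_1\lambda^2)\rfloor$, which lies in $[8\lambda^2,\bar N]$ when $C\ge8C_1$. It suffices to bound the expected loss by $3K+CN\lambda/\beta$.

Let $G$ be the event that all probes are accurate. By Lemmas 4 and 5, Lemma 3 applies up to and including the first inaccurate probe. Hence $\Pr(G^c)\le TK\bar N^{-6}\le\bar N^{-4}$.

*Step 1: a Lyapunov function.* Given the sensing history, the channels $k_n$ are independent. Their laws $\bar x_n$ evolve by $\bar x\leftarrow(1-\gamma)\bar x+\gamma x^v$. Put $\bar\mu=\mu(\bar x)$ and $\Delta=\bar\mu-\pi$, and define
$$B_k(z)=\int_{\mu_k^*}^z\log\frac{\max\{t,c_k/3000\}}{\mu_k^*}\,dt,\qquad
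\Lambda=D(\bar x)+\sum_kB_k(\pi_k)+\sum_k\frac{\Delta_k^2}{c_k}.$$

The function $B_k$ is convex, and its derivative is $(3000/c_k)$-Lipschitz. Write $L_k=B_k'(\pi_k)=\log(p_k/\mu_k^*)$. Under (3), we have $|L_k|\le9$ and $c_k/3000\le\mu_k^*/2$. For $0\le z\le3c_k$, the derivative $B_k'(z)$ then has the sign of $z-\mu_k^*$ and magnitude at least $|z-\mu_k^*|/(6c_k)$. Consequently,
$$B_k(\pi_k)\ge\frac{(\pi_k-\mu_k^*)^2}{12c_k},\tag{4}$$
and in particular $\Lambda\ge0$.

For every $v$, property (P2) gives
$$D(x^v)=\sum_n\langle x_n^*-x_n^v,a_n-v\rangle+\langle\mu^*-\mu,v-y^*\rangle
\le\frac{N\lambda}\beta+\langle\mu^*-\mu,v-y^*\rangle.\tag{5}$$
Together with Lemma 4 and (3), this shows that $\Lambda\le CN$ at the start of the fine stage if the coarse stage was accurate.

*Step 2: one fine round.* Condition on a history in which all probes so far were accurate. Lemma 5(ii) gives $\langle\mu^*-\mu,v-\log p\rangle\le0$. The surcharge can therefore be dropped from (5):
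$$D(x^v)\le N\lambda/\beta+\langle\mu^*-\mu,L\rangle.\tag{6}$$

By the Lipschitz bound on $B_k'$ and Lemma 3,
$$\mathbf E\,B_k(\pi_k')\le B_k(\pi_k)+\gamma L_k(\mu_k-\pi_k)+C(\gamma/\bar N+\gamma^2)c_k.\tag{7}$$

Next, $\Delta_k'=(1-\gamma)\Delta_k+\gamma(\mu_k-\hat\mu_k)$. Since $\bar\mu_k$ is an average of loads covered by Lemma 5(i), we have $\bar\mu_k\le2c_k$ and $|\Delta_k|\le3c_k$. Lemma 3 gives
$$\mathbf E\frac{(\Delta_k')^2}{c_k}\le(1-\gamma)\frac{\Delta_k^2}{c_k}+C(\gamma/\bar N+\gamma^2)c_k.\tag{8}$$

Because $D$ is affine, $D(\bar x')=(1-\gamma)D(\bar x)+\gamma D(x^v)$. Add $\gamma$ times (6) to the sums over $k$ of (7) and (8). The terms containing $\mu$ cancel, leaving $-\gamma\langle L,\pi-\mu^*\rangle$. By convexity, this is at most $-\gamma\sum_kB_k(\pi_k)$. Using (3), $\gamma\le1/\beta$ and $1/\bar N\le1/\beta$, we obtain
$$\mathbf E\Lambda'\le(1-\gamma)\Lambda+C\gamma N\lambda/\beta .$$

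Multiply by the indicator that all earlier probes were accurate, and iterate over the $\lambda/\gamma$ rounds. These indicators decrease in time and $\Lambda\ge0$, so the final value satisfies
$$\mathbf E[\Lambda\mathbf 1_G]\le CNe^{-\lambda}+CN\lambda/\beta\le CN\lambda/\beta.\tag{9}$$

*Step 3: the output profile.* Condition on any complete sensing history $\mathcal H$, and put $m_k=\bar\mu_k-1$. The number $N_k$ of users on channel $k$ has mean $m_k$, and $\mathbf E[N_k(N_k-1)\mid\mathcal H]\le m_k^2$.

A user on channel $k$ has $\log(1-P_n)=-1/p_k$. Since $1-e^{-z}\ge ze^{-z/2}$, it also has $\log P_n\ge-\log p_k-1/(2p_k)$. Hence
$$\mathbf E[S\mid\mathcal H]\ge\sum_n\langle\bar x_n,a_n\rangle-\sum_km_k\Big(\log p_k+\frac{\bar\mu_k}{p_k}\Big).$$
Lemma 2 and $\sum_km_k=N$ now give
$$S^*-\mathbf E[S\mid\mathcal H]\le2K+D(\bar x)+\sum_km_k\Big(L_k+\frac{\bar\mu_k}{p_k}-1\Big).\tag{10}$$

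From $L_k\le p_k/\mu_k^*-1$ we get
$$L_k+\frac{\bar\mu_k}{p_k}-1\le\frac{\bar\mu_k-\mu_k^*}{\mu_k^*}-\frac{(p_k-\mu_k^*)(\bar\mu_k-p_k)}{p_k\mu_k^*}.$$
Since $\bar\mu$ and $\mu^*$ have the same sum,
$$\sum_km_k\frac{\bar\mu_k-\mu_k^*}{\mu_k^*}=\sum_k\frac{(\bar\mu_k-\mu_k^*)^2}{\mu_k^*}+\sum_k\Big(1-\frac{\bar\mu_k}{\mu_k^*}\Big)\le\sum_k\frac{(\bar\mu_k-\mu_k^*)^2}{\mu_k^*}+K.$$

On $G$, we have $m_k\le2c_k$ and $p_k,\mu_k^*\ge c_k/3000$. Moreover, each of $|p_k-\mu_k^*|$, $|\bar\mu_k-\mu_k^*|$ and $|\bar\mu_k-p_k|$ is at most $|\Delta_k|+2|\pi_k-\mu_k^*|$. By (4), the right side of (10) is then at most $3K+C\Lambda$.

On every history, $0\le\log p_k\le v_k\le C\lambda$ throughout the fine stage. By (5), $D(\bar x)\le CN\lambda$, and the right side of (10) is at most $C\bar N^2$. The event $G^c$ therefore contributes at most $C\bar N^{-2}$. Combining this with (9) proves the theorem. ∎

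## V. Achieving the Global NBS to Any Precision

The term $3K$ in Theorem 1 comes from relaxing the problem and rounding independently. To remove it, the users signal through the idle/busy pattern.

### A. Signaling and Quantization

A user that has a channel to itself can send one bit per slot. Several users can run the classical *binary countdown* on one channel. They hold binary strings of equal length that begin with 1. In slot $i$, the remaining users whose $i$th bit is 1 transmit. If the slot is busy, the others withdraw. The busy pattern spells the largest string, or all zeros if there are no contenders.

Fix $0<\varepsilon<1/2$, and put
$$b=\lceil\log(\bar N/\varepsilon)\rceil,\qquad\eta=\frac{\varepsilon}{4\bar N},\qquad Q=\lceil4\bar N^6/\varepsilon\rceil .$$
Each user forms the *scores*
$$g_n(k)=\eta\Big\lfloor\frac{\tilde a_n(k)}\eta\Big\rfloor+\frac{\eta\,\xi_n(k)}Q,\qquad
\tilde a_n(k)=\max\Big\{a_n(k)-\max_ja_n(j),\,-\lambda-5\Big\},$$
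where the $\xi_n(k)$ are independent and uniform on $\{0,\dots,Q-1\}$. Scores and their differences can be encoded in $O(b)$ bits. Define $W_g$ like $W$, with $g$ in place of $a$.

**Lemma 6.** *Every maximizer $\sigma$ of $W_g$ satisfies $W(\sigma)\ge S^*-\varepsilon$. Moreover, with probability at least $1-\varepsilon/4$, for every $y\in\mathbb R^K$ fewer than $2K$ users have more than one maximizer of $g_n(k)-y_k$.*

*Proof.* Suppose that $\sigma$ uses an entry with $\tilde a_n(k)=-\lambda-5$. Moving that user to its best channel gains more than $\lambda+4$ in score. By Lemma 1, it loses at most $\lambda+3$ in $\sum_kf(N_k)$, which contradicts optimality. So $\sigma$ uses no clipped entry. Clipping can only raise the value of other assignments, and $|g_n(k)-\tilde a_n(k)|\le\eta$. Hence $W(\sigma)\ge S^*-2N\eta\ge S^*-\varepsilon$.

For the second claim, fix $2K$ distinct users and a pair of distinct channels for each. These pairs form a multigraph on $K$ vertices. If one vector $y$ makes all the pairs tie, then the score differences on a spanning forest determine those on the remaining edges, of which there are at least $K$. The differences are independent, and each takes a given value with probability at most $1/Q$. A union bound gives a probability of at most $(NK^2)^{2K}Q^{-K}\le\varepsilon/4$. ∎

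### B. The Algorithm

Maximizing $W_g$ is a minimum-cost flow problem. Each user supplies one unit and has a unit-capacity arc of cost $-g_n(k)$ to each channel $k$. Each channel has $N$ unit-capacity arcs to a sink, and the $i$th arc costs $f(i-1)-f(i)$. These costs are nondecreasing in $i$ by Lemma 1. The sink demands $N$ units.

We use the successive shortest path theorem [17, Section 9.7] in the following form. In a feasible network with integer capacities and supplies, take an integral pseudoflow with no negative residual cycle. (A pseudoflow respects the capacities but may violate conservation.) While some node has excess, a residual path leads from it to a node with deficit. Sending one unit along a cheapest path between these two nodes creates no negative residual cycle. When no excess remains, the flow is optimal.

> **Table II. Sampling and augmentation.**
>
> 1. Each user draws a random name of $\lceil\log_2(4\bar N^2/\varepsilon)\rceil$ bits and a uniformly random channel. Repeated countdowns on all channels list the names. The users now know $N$ and can take turns in name order, $K$ at a time.
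> 2. The $n_0=\lceil N/K\rceil$ users with the smallest names announce all their scores.
> 3. Everyone solves the fractional problem in which each sampled user has mass $w=N/n_0$ and $f$ is interpolated linearly on $[0,N]$. Let $\zeta$ be the optimal channel masses and $y$ the optimal dual prices. Put $z_k=\lfloor\zeta_k\rfloor$.
> 4. Every user takes its first maximizer of $g_n(k)-y_k$ and announces it. These choices, with the first $z_k$ sink arcs of each channel $k$, form a pseudoflow.
> 5. While excess remains, do the following. For each $j$, the users on each channel $k$ count down on that channel to announce the largest $g_n(j)-g_n(k)$ and its owner's name. Then one unit is sent along a cheapest residual path from an excess node to a deficit node.
> 6. Each user on channel $k$ sets $P_n=1/N_k$.
>
> Ties in shared computations are broken by a fixed common rule. If $N\le N/K+K^5b$, Steps 2–5 are replaced: all users announce all their scores and maximize $W_g$ directly.

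**Theorem 2.** *Let $K<N\le\bar N$ and $0<\varepsilon<1/2$, and let the utility matrix be arbitrary. With probability at least $1-\varepsilon$, the algorithm in Table II outputs a profile with $S^*-S\le\varepsilon$ within*
$$C\min\Big\{Nb,\ \frac{Nb}K+K^5b^2\Big\}$$
*slots. If $\varepsilon$ is smaller than every positive value of $S^*-W(\sigma)$, this profile is an exact NBS.*

*Proof.* The names are distinct except with probability $\varepsilon/4$. By a Chernoff bound, no channel receives more than $C(N/K+b)$ users in Step 1, except with probability $\varepsilon/4$. Step 1 then takes $O(b\min\{N,N/K+b\})$ slots. Announcing all scores takes $\lceil N/K\rceil\cdot O(Kb)=O(Nb)$ slots. With Lemma 6, this settles the direct variant.

In the other variant, Steps 2 and 4 take $O((N/K+K)b)$ slots. By linear programming duality, each sampled user is assigned only to maximizers of $g_n(k)-y_k$, and $\zeta_k$ maximizes $f(m)+my_k$ on $[0,N]$. The integer $z_k$ is also a maximizer, since this function is linear between integers.

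Give user $n$ the potential $\max_k(g_n(k)-y_k)$, channel $k$ the potential $-y_k$, and the sink the potential zero. For every residual arc in Step 4, the cost plus the tail potential minus the head potential is nonnegative. Hence there is no negative residual cycle.

User nodes always remain balanced. A residual path passes through user $n$ only as $k_n\to n\to j$, at cost $g_n(k_n)-g_n(j)$. The announcements in Step 5 therefore determine a cheapest path, and they take $O(Kb)$ slots per iteration. Step 5 ends at a maximizer of $W_g$, and Lemma 6 bounds the loss.

It remains to count the iterations. Let $N_k(y)$ be the number of users whose first maximizer is $k$, and let $n_k(y)$ be the same count within the sample. The initial total excess is at most $\sum_k|N_k(y)-z_k|$. On the event of Lemma 6, fewer than $2K$ sampled users are tied. Since $w\le K$,
$$\sum_k|w\,n_k(y)-z_k|\le4Kw+K\le5K^2 .$$

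Now fix the scores. Given distinct names, the sample is a uniformly random set of $n_0$ users. The assignment induced by $y$ depends only on the signs of at most $NK^2$ affine functions on $\mathbb R^K$. Thus at most $(2NK^2+1)^K$ assignments occur as $y$ varies.

Fix one of them, and fix a sign $\pm1$ for each channel. By Hoeffding's inequality for sampling without replacement [18], the sample mean of the users' signs differs from the population mean by more than $t$ with probability at most $2e^{-n_0t^2/2}$. Take $t=C\sqrt{Kb/n_0}$, and apply a union bound over the assignments and the $2^K$ sign vectors. Except with probability $\varepsilon/4$,
$$\sum_k|w\,n_k(y)-N_k(y)|\le Nt\le CK\sqrt{Nb}\qquad\text{for all }y .$$

Step 5 therefore takes $O(K^3b+K^2b\sqrt{Nb})$ slots. The second term is the geometric mean of $Nb/K$ and $K^5b^2$, which gives the stated bound. The four failure probabilities sum to $\varepsilon$.

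Finally, the output has $S=W(\sigma)$ for an assignment $\sigma$, which proves the last assertion. ∎

**Corollary 1.** *Take any sequence of networks indexed by $N$, with arbitrary $K<N$ and arbitrary utilities. Run Table II with $\varepsilon=\bar N^{-2}$. Then $S^*-S\to0$ with probability one as $N\to\infty$.*

*Proof.* The failure probabilities are at most $N^{-2}$, so the Borel–Cantelli lemma applies. ∎

The total loss thus vanishes, whereas [1] gives a vanishing loss per user under its statistical assumptions.

## VI. A Lower Bound on the Sensing Time

**Theorem 3.** *Let $K\ge2$ and $1\le T\le10^{-6}N/K$. Consider any algorithm that uses at most $T$ slots, even one whose users know $N$, have identities and share randomness. There is a utility matrix with entries in $\{0,1\}$ for which*
$$\Pr\big(S^*-S\ge10^{-6}N/T\big)\ge1/10 .$$

*Proof.* We use a hypercube of instances, as in Assouad's method [19]. Put
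$$d=\lfloor K/2\rfloor,\qquad\delta=\frac1{30\sqrt T},\qquad\nu=\frac N{2d}\ge10^6T .$$
Draw $V$ uniformly from $\{\pm1\}^d$, and define
$$q_V(2i-1)=\frac{1+\delta V_i}{2d},\qquad q_V(2i)=\frac{1-\delta V_i}{2d}.$$
Let $q_0$ be uniform on these $2d$ channels. Call channel $k$ *heavy* if $q_V(k)>q_0(k)$. Given $V$, draw types $\theta_n$ independently from $q_V$, and set $u_n(k)=\mathbf 1\{k=\theta_n\}$. Let $N_k$ count the users of type $k$.

If some user chooses a channel other than its type, the loss is infinite. Otherwise, with $\mathrm{kl}$ denoting binary relative entropy,
$$S^*-S=\sum_nN_{\theta_n}\,\mathrm{kl}\big(1/N_{\theta_n}\,\big\|\,P_n\big)\ge\sum_n\Big(1-\sqrt{N_{\theta_n}P_n}\Big)^2.\tag{11}$$
Here we used $\mathrm{kl}(\alpha\|\alpha')\ge(\sqrt\alpha-\sqrt{\alpha'})^2$.

*Step 1: the slots reveal little about $V$.* Give an observer all the randomness of the algorithm. For each slot and each channel, the observer asks users $1,2,\dots$ in order whether they transmitted there, and stops at the first "yes". The resulting record $Z$ includes the randomness, determines the sensed pattern, and contains at most $KT$ answers "yes".

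Given the record so far, each question asks whether one type $\theta_n$ lies in a known set. Given also $V$, the types remain independent, and $\theta_n$ has law $q_V(\cdot\mid F_n)$ for a set $F_n$ determined by the record. For all $k\in F_n$,
$$1-3\delta\le\frac{q_V(k\mid F_n)}{q_0(k\mid F_n)}\le1+3\delta,\qquad\text{where }3\delta\le0.1.\tag{12}$$

Let $\alpha_V$ and $\alpha_0$ be the conditional probabilities of "yes" under $q_V$ and $q_0$. By (12), $|\alpha_V-\alpha_0|\le3\delta\min\{\alpha_0,1-\alpha_0\}$. The divergence is zero if $\alpha_0\in\{0,1\}$. Otherwise,
$$\mathrm{kl}(\alpha_V\|\alpha_0)\le\frac{(\alpha_V-\alpha_0)^2}{\alpha_0(1-\alpha_0)}\le18\delta^2\alpha_0\le20\delta^2\alpha_V .$$

By the chain rule, the divergence between the laws of $Z$ under $q_V$ and $q_0$ is at most $20\delta^2$ times the expected number of answers "yes". The mutual information is at most the average of this divergence over $V$. Since the $V_i$ are independent,
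$$\sum_iI(V_i;Z)\le I(V;Z)\le20\delta^2KT\le d/15 .$$

Let $e_k(Z)$ be the smaller of the posterior probabilities that channel $k$ is heavy and that it is not. By the inequalities of Pinsker and Jensen,
$$\frac1{2d}\sum_{k\le2d}\mathbf E\,e_k(Z)\ge\frac12-\sqrt{\frac1{30}}\ge\frac14.\tag{13}$$

*Step 2: many users misjudge their channel.* Say that user $n$ guesses "heavy" exactly when $P_n<1/\nu$. This guess is a function of $Z$ and $\theta_n$. Using (12), then averaging over $V$ given $Z$, and then using (12) again, we obtain
$$\Pr(n\text{ guesses wrongly})\ge0.9\,\mathbf E\sum_kq_0(k\mid F_n)e_k(Z)\ge0.8\,\mathbf E\,e_{\theta_n}(Z).$$

We have $Nq_V(k)\ge(1-\delta)\nu$, $\mathbf E|N_k-Nq_V(k)|\le\sqrt{2\nu}$ and $e_k\le1/2$. By (13), the expected number of wrong guesses is at least
$$0.8\,\mathbf E\sum_kN_ke_k(Z)\ge0.8N\Big(\frac{29}{120}-\frac1{\sqrt{2\nu}}\Big)\ge0.19N .$$

Call user $n$ *typical* if $|N_{\theta_n}-Nq_V(\theta_n)|\le\delta\nu/2$. The mean square of this difference is at most $2\nu$. A user is therefore atypical with probability at most $8/(\delta^2\nu)<0.01$.

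Let $X$ count the typical users that guess wrongly. Then $\mathbf EX\ge0.18N$ and $X\le N$, so $\Pr(X\ge0.08N)\ge0.1$.

Each such user has $|N_{\theta_n}P_n-1|\ge\delta/2$, and it contributes at least $\delta^2/25$ to (11). With probability at least $0.1$, the loss is thus at least $0.08N\delta^2/25>10^{-6}N/T$. This holds for the random matrix, so it holds for some fixed matrix. ∎

**Corollary 2.** *Let $K\ge2$.*

*(i) For $C\lambda^4\le T\le10^{-6}N/K$, the smallest worst-case expected loss after $T$ slots lies between $10^{-7}N/T$ and $C\lambda^3N/T$.*

*(ii) Let $N\ge\max\{K^6,10^6K\}$ and $\varepsilon<1/10$. The number of slots needed to have loss at most $\varepsilon$ with probability at least $1-\varepsilon$, on every matrix, lies between $10^{-6}N/K$ and $Cb^2N/K$.*

*Proof.* Part (i) combines Theorems 1 and 3, since $K\le N/T$ in this range. For (ii), Theorem 3 with $T=\lfloor10^{-6}N/K\rfloor$ gives a loss of at least $K$ with probability at least $1/10$. The upper bound follows from Theorem 2 and $K^5\le N/K$. ∎

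## VII. Conclusion

The NBS of a fully connected multichannel ALOHA network can be learned from idle/busy observations, at finite network size and without statistical assumptions on the utilities. For $K\ge2$, the best worst-case loss is of order $N/T$, up to logarithms, from polylogarithmic horizons up to a constant fraction of $N/K$. When $N\ge K^6$, the loss can be brought below any $\varepsilon$, with probability at least $1-\varepsilon$, in $\tilde O(N/K)$ slots.

The results are theoretical. The constants are large and have not been optimized, and we report no simulations. When $K$ is comparable to $N$, Theorem 1 guarantees only a constant fraction of the optimal geometric mean rate, and Theorems 2 and 3 are far apart. Closing this gap and handling sensing errors remain open.
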